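# CONVERGENCE OF GRADIENT SAMPLING SUBGRADIENT METHODS WITH STEPSIZES NEAR $k^{-1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract** The gradient sampling subgradient method of Hu, Sim and Yang converges to a minimizer with probability 1 when its stepsizes $v_k$ are square summable but not summable. We show that suitable sampling rules remove square summability, in every finite dimension, for closed convex functions with a minimizer and bounded gradients. On an affine domain, two Gaussian samples per iteration and explicit convex weights give convergence for all nonsummable $v_k=O(k^{-1/2}(\log\log k)^{-3})$. On a general domain, equal weights, about $\log^2k$ uniform samples and projection onto a shrunken domain give convergence for all nonsummable $v_k=O(k^{-1/2})$. Conversely, if nonincreasing stepsizes are not $O(k^{-1/2})$, there is a planar problem on which the method with a bounded sample size diverges for every choice of radii and weights.

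**Keywords** Gradient sampling; Subgradient method; Convergence of iterates; Stepsize rule; Convex optimization.

**Mathematics Subject Classification** 90C25; 65K05; 62L20.

## 1 Introduction

The subgradient method minimizes a convex function through steps $x_{k+1}=x_k-v_kg_k$ (see Shor [17]). If the subgradients and the solution set are bounded, the conditions $v_k\to0$ and $\sum v_k=\infty$ drive the distance to that set to zero. To make the iterates settle at one solution, the standard theory adds $\sum v_k^2<\infty$. Alber et al. [1] and Kiwiel [12] prove results of this kind that also allow $\epsilon_k$-subgradients, under conditions implying $\sum v_k\epsilon_k<\infty$. For the stepsizes

$$v_k=k^{-1/2}(\log k)^{-\beta},\tag{1.1}$$

square summability means $\beta>1/2$. It excludes the choice $k^{-1/2}$ suggested by complexity bounds.

Hu, Sim and Yang [10] combine the subgradient method with the gradient sampling technique of Burke et al. [6]. Their direction is an arbitrary convex combination of gradients at random points within distance $\delta_k$ of $x_k$. Their main result [10, Theorem 3.2] is convergence to a solution with probability 1. Its proof rests on the summability of $v_k^2$ and $v_k\delta_k$.

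With equal weights, gradient sampling is a stochastic gradient method for a smoothed objective. Yousefian et al. [20] prove convergence to a minimizer of the smoothed function for a fixed radius. Duchi et al. [7] show that smoothing lets several samples per iteration improve the rate in function values. Jalilzadeh et al. [11] give an almost sure convergence result for an accelerated smoothing scheme with stepsizes $k^{-b}$, $b\le1/2$, and about $k^a$ samples, where $a+b>1$.

Convergence to a point can also be enforced by adding a regularizing term, as in Amini and Yousefian [2]. The recent finite-dimensional bounds of Beretta et al. [4] concern the function value of the last iterate. Wang and Ren [19] state point convergence for vanishing nonsummable stepsizes and a bounded solution set. Their estimates control the distance to that set and the differences between successive iterates, which does not yield a single limit.

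In this paper we ask how large the stepsizes can be when the direction must be a convex combination of sampled gradients. Under the two assumptions of [10] on the objective, we prove the following.

- On an affine domain, two Gaussian samples with explicit weights give convergence for all nonsummable $v_k=O(k^{-1/2}(\log\log k)^{-3})$ (Theorem 3.1).
- On any domain, equal weights and $\lceil\log^2(k+2)\rceil$ uniform samples give convergence for all nonsummable $v_k=O(k^{-1/2})$, with suitable radii and a modified projection step (Theorem 3.2).
- For nonincreasing stepsizes, $v_k=O(k^{-1/2})$ is necessary if the sample size is bounded. It is also necessary for arbitrary sample sizes if the weights are equal and the radii are at least proportional to $v_k$ (Theorem 4.1).

Thus, for unconstrained problems and two samples, the sufficient condition $\beta>1/2$ in (1.1) becomes $\beta>0$ in every dimension, and no $\beta<0$ is admissible. Unlike [10], we prescribe the radii and the weights. We do not settle the endpoint $\beta=0$ for a bounded sample size.

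Section 2 describes the two algorithms, Section 3 proves their convergence, and Section 4 gives the divergent example.

## 2 Two subgradient methods based on gradient sampling

We write $B(x,r)$ for the closed Euclidean ball, $P_Z$ for the projection onto a closed convex set $Z$, and $d_Z$ for the distance to $Z$. For a positive definite matrix $A$, let $\|e\|_A^2=e^TAe$. The problem is

$$\text{(P)}\qquad\min_x f(x),$$

where $f$ is proper, closed and convex, with domain $X$, solution set $X_*$ and optimal value $f_*$. We identify $\operatorname{aff}X$ with $\mathbb R^n$, $n\ge1$. Then $X$ has interior points, and the relative gradients of [10] are ordinary gradients.

At iteration $k$, independent directions $\mu_{k1},\dots,\mu_{ks_k}$ are drawn, and

$$x_{ki}=x_k+\delta_k\mu_{ki},\qquad g_k=\sum_{i=1}^{s_k}\lambda_{ki}\nabla f(x_{ki}),\qquad\lambda_{ki}\ge0,\quad\sum_i\lambda_{ki}=1.\tag{2.1}$$

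The gradients exist with probability 1 in all cases considered below. Let $\mathcal F_k$ be the history before these directions are drawn. The stepsizes $v_k>0$ and the sample sizes $s_k$ are deterministic. Given $t_0>0$, put $t_k=t_0+\sum_{i<k}v_i$.

**Algorithm 1 (two samples, $X=\mathbb R^n$).**

*Step 1. (Initialization)* Choose $x_0$ and $t_0\ge4$, and set $k=0$.

*Step 2. (Open a cycle)* Set $l=k$. The *level* of the cycle is $j=\lfloor\log_2t_l\rfloor$, and its parameters are
$$\delta=1/t_l,\qquad T=j^3,\qquad\rho=(\log T)^{-2}.$$
Within the cycle, $\varphi_x$ is the density of $N(x,\delta^2I)$, and
$$\tau_k=t_k-t_l,\qquad\bar x_l=x_l,\qquad\bar x_k=\frac1{\tau_k}\sum_{i=l}^{k-1}v_ix_i\quad(k>l).$$

*Step 3. (Sampling and weights)* Define the functions
$$\psi_k=\frac{\tau_{k+1}\varphi_{\bar x_{k+1}}-\tau_k\varphi_{\bar x_k}}{v_k},\qquad\theta_k=P_{[-1/2,1/2]}\Big(\frac{\psi_k}{\varphi_{x_k}}-1\Big).$$
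Compute $g_k$ by (2.1) with $\delta_k=\delta$, two standard Gaussian directions, and
$$\lambda_{k1}=\tfrac12\big(1+\theta_k(x_{k1})-\theta_k(x_{k2})\big),\qquad\lambda_{k2}=1-\lambda_{k1}.$$

*Step 4. (Update)* Set $x_{k+1}=x_k-v_kg_k$ and increase $k$ by one. If $\|x_k-x_l\|>\rho\delta$ or $\tau_k\ge T\delta$, go to Step 2. Otherwise go to Step 3.

**Algorithm 2 (equal weights, general $X$).**

*Step 1. (Initialization)* Choose a ball $B(x^\circ,r)\subset X$, a constant $c>0$, and $t_0\ge\max\{2c/r,\sup_kv_k\}$. Put $\delta_k=c/t_k$ and
$$X^\delta=(1-\delta/r)X+(\delta/r)x^\circ\qquad(0\le\delta\le r).$$
Choose $x_0\in X^{\delta_0}$ and set $k=0$.

*Step 2. (Sampling)* Compute $g_k$ by (2.1), with directions uniform in $B(0,1)$ and $\lambda_{ki}=1/s_k$.

*Step 3. (Update)* Set $x_{k+1}=P_{X^{\delta_k}}(x_k-v_kg_k)$, increase $k$ by one, and return to Step 2.

**Remark 2.1.** Apart from the truncation in $\theta_k$, the weights of Algorithm 1 change the effective sampling density from $\varphi_{x_k}$ to $\psi_k$. These densities telescope:
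$$\sum_{i=l}^{k-1}v_i\psi_i=\tau_k\varphi_{\bar x_k}.\tag{2.2}$$
A whole cycle therefore acts like one long step along the smoothed gradient at its average point, however the iterates oscillate. This resembles the inexact proximal step of Solodov and Svaiter [18]. The mean direction is linearized at a running average (see (3.9)), an idea used for smooth losses by Bach and Moulines [3].

**Remark 2.2.** The sets $X^\delta$ increase as $\delta$ decreases, and $X^\delta+B(0,\delta)\subset X$. Hence Algorithm 2 samples only feasible points. Projection onto $X^\delta$ costs one projection onto $X$ and replaces the perturbation step of [10]. This way of shrinking the domain is used by Flaxman et al. [8].

## 3 Convergence analysis

We keep the assumptions of [10].

(A1) $X_*\neq\varnothing$.

(A2) There is $M>0$ with $\|\nabla f(x)\|\le M$ wherever the gradient exists.

By (A2), $f$ is $M$-Lipschitz on $\operatorname{int}X$. A closed convex function is the limit of its values along segments from the interior [16, Theorem 7.5]. Thus $X$ is closed and $f$ is $M$-Lipschitz on $X$. We normalize $f_*=0$.

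The two algorithms use the following stepsize rules.

(a) *Rule for Algorithm 1.*
$$\sum_kv_k=\infty,\qquad\sup_k\,v_kt_k(\log\log t_k)^6<\infty.\tag{3.1}$$

(b) *Rule for Algorithm 2.* With $J=\{k:2nMv_kt_k>c\}$,
$$\sum_kv_k=\infty,\qquad\sum_k\frac{v_k^2}{s_k}<\infty,\qquad\sum_{k\in J}v_k^2<\infty.\tag{3.2}$$

We use three standard facts.

- *Robbins–Siegmund* [15]. Let $V_i,U_i\ge0$ be adapted to $(\mathcal G_i)$, and let $\varepsilon_i\ge0$ satisfy $\sum\mathbb E\varepsilon_i<\infty$. If $\mathbb E[V_{i+1}+U_{i+1}\mid\mathcal G_i]\le V_i+\mathbb E[\varepsilon_i\mid\mathcal G_i]$, then $V_i$ converges and $\sum U_i<\infty$ with probability 1.
- *Freedman* [9]. Let $S$ be a finite sum of martingale differences bounded in modulus by $b$, whose conditional variances add up to at most $V$. Then $\mathbb P(|S|\ge a)\le2\exp(-a^2/(2V+2ba))$.
- *Efron–Stein* [5, Theorem 3.1]. The variance of a function of independent variables is at most the sum of its expected variances in each variable separately.

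### 3.1 A convergence criterion

In both algorithms $\sum v_k\delta_k=\infty$, so the smoothing error is not summable. The first lemma replaces its summability by joint convexity in the point and the radius. The proof uses a comparison point that mixes a solution with past iterates, as in Zamani and Glineur [21], and ends with Opial's argument [14].

**Lemma 3.1.** *Let (A1) hold, let $c>0$, and let $F:\mathbb R^n\times\mathbb R_+\to[0,\infty]$ be convex with $F(x,\delta)\ge F(x,0)=f(x)$. Let $(\mathcal G_i)$ be a filtration. Suppose that $y_i,\sigma_i$ are $\mathcal G_i$-measurable, that $\hat y_i,\zeta_i,\varepsilon_i$ are $\mathcal G_{i+1}$-measurable, and that each of these variables is bounded. Put $h_i=\sigma_{i+1}-\sigma_i$ and assume:*

(i) *$0<h_i\le\sigma_i$, $\sigma_i\to\infty$, and $F(\omega_0,2c/\sigma_0)$ is bounded for some fixed $\omega_0$;*

(ii) *$\mathbb E[\zeta_i\mid\mathcal G_i]=0$, $\|\hat y_i-y_{i+1}\|^2\le\varepsilon_i$ and $\sum\mathbb E\varepsilon_i<\infty$;*

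(iii) *for all $w\in\mathbb R^n$,*
$$\|y_{i+1}-w\|^2+2h_iF(\hat y_i,c/\sigma_i)\le\|y_i-w\|^2+2h_iF(w,c/\sigma_i)+2\langle\zeta_i,y_i-w\rangle+\varepsilon_i.\tag{3.3}$$

*Then $y_i$ converges to a point of $X_*$ with probability 1.*

*Proof.* Put $\gamma_i=2h_i/\sigma_{i+1}\in(0,1]$ and $G_0=\sigma_0F(\omega_0,2c/\sigma_0)$. Define
$$\omega_{i+1}=(1-\gamma_i)\omega_i+\gamma_i\hat y_i,\qquad G_{i+1}=(1-h_i/\sigma_i)G_i+2h_iF(\hat y_i,c/\sigma_i).$$
Since $(1-\gamma_i)2c/\sigma_i+\gamma_ic/\sigma_i=2c/\sigma_{i+1}$, convexity and induction give $\sigma_iF(\omega_i,2c/\sigma_i)\le G_i$.

For $z\in X_*$, take $w=(z+\omega_i)/2$. As $F(z,0)=0$, we have $2h_iF(w,c/\sigma_i)\le h_iG_i/\sigma_i$. Moreover,
$$\|y-w\|^2=\tfrac12\|y-z\|^2+\tfrac12\|y-\omega_i\|^2-\tfrac14\|z-\omega_i\|^2\quad\text{for all }y,$$
and convexity of the squared norm gives
$$(1+\gamma_i)\|y_{i+1}-\omega_{i+1}\|^2\le\|y_{i+1}-\omega_i\|^2+2\varepsilon_i.$$
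With $Q_i=\frac12\|y_i-\omega_i\|^2+G_i$, inequality (3.3) therefore yields
$$\tfrac12\|y_{i+1}-z\|^2+Q_{i+1}+\frac{h_i}{\sigma_{i+1}}\|y_{i+1}-\omega_{i+1}\|^2\le\tfrac12\|y_i-z\|^2+Q_i+2\langle\zeta_i,y_i-w\rangle+2\varepsilon_i.\tag{3.4}$$

Apply the Robbins–Siegmund theorem to (3.4) for each $z$ in a finite subset of $X_*$ that spans $\operatorname{aff}X_*$. Apply it also with $z=P_{X_*}(y_i)$ at step $i$. With probability 1:

- $y_i$, $\omega_i$ and $G_i$ are bounded sequences;
- $\langle y_i,z-z'\rangle$ converges for all $z,z'\in X_*$;
- $D_i:=\frac12d_{X_*}(y_i)^2+Q_i$ converges;
- $\sum_i(h_{i-1}/\sigma_i)\|y_i-\omega_i\|^2<\infty$.

Fix such a realization. Since $f(\omega_i)\le G_i/\sigma_i\to0$ and $f$ is closed, $d_{X_*}(\omega_i)\to0$.

Let $\epsilon>0$. For large $i$, the weights $h_{l-1}/\sigma_l$ of the indices $l\le i$ with $\sigma_l\ge\sigma_i/(1+\epsilon)$ add up to at least $\epsilon/(1+\epsilon)$. We can thus choose among them $l=l(i)$ such that $\|y_l-\omega_l\|\to0$ as $i\to\infty$. Then $D_l-G_l\to0$. The recursion for $G$ gives $G_l-G_i\le\epsilon\sup_kG_k$. Since $D_i-D_l\to0$,
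$$\limsup_i\tfrac12d_{X_*}(y_i)^2\le\limsup_i(D_i-G_i)\le\epsilon\sup_kG_k.$$
Hence every cluster point of $(y_i)$ lies in $X_*$. If $z,z'$ are two of them, convergence of $\langle y_i,z-z'\rangle$ forces $z=z'$. ■

### 3.2 One cycle of Algorithm 1

In this subsection (A2) and (3.1) hold, and we condition on the history at the start $l$ of a cycle of level $j$. Put $\Lambda=\log T$, so that $\rho=\Lambda^{-2}$. All statements are for $j\ge j_0$. The threshold $j_0$ and the constants $C$ depend only on $n$, $M$ and the supremum in (3.1).

Replace $x$ by $(x-x_l)/\delta$, $f$ by $f(x_l+\delta\,\cdot)/\delta$, and $v_k$ by $v_k/\delta$. Renumber so that $l=0$, and let $m$ be the index at which the next cycle opens. Now $\delta=1$, $x_0=0$, and $f$ is still $M$-Lipschitz. By (3.1) and Step 4,
$$v_k\le\kappa:=C\Lambda^{-6},\qquad\tau_m\le2T,\qquad\|x_k\|\le\rho\ \ (k<m),\qquad\|x_m\|\le2\rho.\tag{3.5}$$

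For a standard Gaussian vector $\mu$, put
$$\Phi(x)=\mathbb Ef(x+\mu),\qquad p=\nabla\Phi,\qquad H=\nabla^2\Phi,\qquad A=H(0)+T^{-2}I.$$
Since $H(x)=\mathbb E[\nabla f(x+\mu)\mu^T]$, we have $0\preceq H\preceq MI$.

In the next two proofs we may assume that $f$ is smooth. Indeed, its Gaussian mollifications are convex and $M$-Lipschitz, and their gradients converge to $\nabla f$ almost everywhere, so the estimates pass to the limit.

**Lemma 3.2.** *For all $x$ and $e$, $\operatorname{Var}\langle\nabla f(x+\mu),e\rangle\le3nM\,e^TH(x)e$.*

*Proof.* Fix all coordinates of $\mu$ except the $i$-th, and regard $\partial_ef$ as a function of that coordinate. Convexity gives $(\partial_i\partial_ef)^2\le\partial_i^2f\,\partial_e^2f$. Hence, for $a<b$,
$$\big(\partial_ef(b)-\partial_ef(a)\big)^2\le\int_a^b\partial_i^2f\int_a^b\partial_e^2f\le2M\int_a^b\partial_e^2f.$$
A number $t$ lies between two independent standard normal variables with probability at most $\exp(-t^2/2)$. The variance is half the mean squared difference of two independent copies. So the variance in the $i$-th coordinate is at most $M\int\partial_e^2f(t)\exp(-t^2/2)\,dt$. Its expectation over the other coordinates is $\sqrt{2\pi}M\,e^TH(x)e$. The Efron–Stein inequality completes the proof. ■

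**Lemma 3.3.** *For $\|y\|\le3\rho$ and all $e,e',e''$,*
$$\tfrac12A-T^{-2}I\preceq H(y)\preceq2A,\tag{3.6}$$
$$|D^3\Phi(y)[e,e',e'']|\le C\Lambda\|e\|_A\|e'\|_A\|e''\|.\tag{3.7}$$

*Proof.* We have $H(y)=\int\nabla^2f(u)\varphi_y(u)\,du$ and
$$D^3\Phi(y)[e,e',e'']=\int e^T\nabla^2f(u)e'\,\langle u-y,e''\rangle\,\varphi_y(u)\,du.$$
On $\|u\|>\Lambda$ we have $(1+\|u-y\|)\varphi_y(u)\le\exp(-\Lambda^2/8-\|u\|^2/4)$. Integration by parts gives $\int\operatorname{tr}\nabla^2f(u)\exp(-\|u\|^2/4)\,du\le C$. Thus this region contributes at most $T^{-2}$ in norm to $H(y)$ and to $D^3\Phi(y)$.

On $\|u\|\le\Lambda$ we have $1/2\le\varphi_y/\varphi_0\le2$, because $\rho\Lambda\to0$. This proves (3.6). The Cauchy–Schwarz inequality for the positive semidefinite matrices $\nabla^2f(u)$, together with $T^{-1}\|e\|\le\|e\|_A$, proves (3.7). ■

For $\tau_k<\tau\le\tau_{k+1}$, let $\bar x(\tau)=\big(\tau_k\bar x_k+(\tau-\tau_k)x_k\big)/\tau$.

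**Lemma 3.4.** *For $k<m$, we have $\mathbb E[g_k\mid\mathcal F_k]=\int\nabla f\,\hat\psi_k$ for a probability density $\hat\psi_k$ such that*
$$\int(1+\|y\|)\,|\hat\psi_k(y)-\psi_k(y)|\,dy\le T^{-2}.\tag{3.8}$$
*Moreover,*
$$\int\nabla f\,\psi_k=\frac1{v_k}\int_{\tau_k}^{\tau_{k+1}}\big[p(\bar x(\tau))+H(\bar x(\tau))(x_k-\bar x(\tau))\big]\,d\tau.\tag{3.9}$$

*Proof.* Since $\tau\bar x'(\tau)=x_k-\bar x(\tau)$, the value $\psi_k(y)$ is the average over $\tau\in(\tau_k,\tau_{k+1}]$ of
$$\frac d{d\tau}\big(\tau\varphi_{\bar x(\tau)}(y)\big)=\varphi_{\bar x(\tau)}(y)\big(1+\langle y-\bar x(\tau),x_k-\bar x(\tau)\rangle\big).$$
Integration against $\nabla f$ gives (3.9).

Put $u=y-x_k$ and $d=\bar x(\tau)-x_k$, so that $\|d\|\le2\rho$. Then $\psi_k/\varphi_{x_k}$ is the average of
$$\exp\big(\langle d,u\rangle-\|d\|^2/2\big)\big(1-\langle d,u\rangle+\|d\|^2\big).$$
Hence $\tilde\theta:=\psi_k/\varphi_{x_k}-1$ satisfies $|\tilde\theta|\le1/2$ for $\|u\|\le\Lambda$, and $|\tilde\theta|\le C\exp\|u\|$ everywhere. Also $\int\tilde\theta\varphi_{x_k}=0$.

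By independence of the two samples, the first assertion holds with
$$\hat\psi_k=\varphi_{x_k}\Big(1+\theta_k-\int\theta_k\varphi_{x_k}\Big)\ge0.$$
As $\theta_k=\tilde\theta$ for $\|u\|\le\Lambda$, the integral in (3.8) is at most
$$C\int_{\|u\|>\Lambda}(1+\|u\|)\exp(\|u\|)\varphi_0(u)\,du\le\exp(-\Lambda^2/4)\le T^{-2}.\qquad■$$

We next compare the cycle with exact gradient descent, $q_0=0$, $q_{k+1}=q_k-v_kp(q_k)$. Since $v_kM\le1$, convexity and the descent lemma give
$$2v_k\big(\Phi(q_{k+1})-\Phi(w)\big)\le\|q_k-w\|^2-\|q_{k+1}-w\|^2\quad\text{for all }w.$$
In particular $\Phi(q_k)$ is nonincreasing, and summation gives
$$2\tau_k\big(\Phi(q_k)-\Phi(w)\big)\le\|q_0-w\|^2-\|q_k-w\|^2.\tag{3.10}$$

**Lemma 3.5.** *With probability at least $1-T^{-4}$, $\|x_m-q_m\|\le\rho/8$.*

*Proof.* Put $\xi_k=x_k-q_k$. Let $\nu$ be the first index at which $k=m$ or $\|\xi_k\|>\rho/8$. Let $K$ be the first index at which $\tau_k\ge T$ or $\|q_k\|>2\rho$. Then $K$ is deterministic, $\nu\le K$ and $\tau_K\le2T$. It suffices to show that $\|\xi_\nu\|<\rho/8$ with the stated probability.

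*Linearization.* Let $\eta_i=1_{\{i<\nu\}}v_i(\mathbb E[g_i\mid\mathcal F_i]-g_i)$. Since $g_i$ is a convex combination of two sampled gradients, Lemma 3.2 and (3.6) give
$$\|\eta_i\|\le2Mv_i,\qquad\mathbb E[\langle\eta_i,e\rangle^2\mid\mathcal F_i]\le C\kappa v_i\|e\|_A^2.\tag{3.11}$$
For $i<\nu$,
$$\xi_{i+1}=(I-v_iH(q_i))\xi_i+\eta_i-v_iR_i-v_ib_i,$$
where
$$R_i=\int\nabla f\,\psi_i-p(q_i)-H(q_i)\xi_i,\qquad b_i=\int\nabla f\,(\hat\psi_i-\psi_i),\qquad\|b_i\|\le MT^{-2}.$$
Define $S_k=\sum_{i<k}\eta_i$, $W_0=0$ and $W_{i+1}=(I-v_iH(q_i))W_i+\eta_i$.

For $k\le K$ and a unit vector $e$, put $e_{k-1}=e$ and $e_{i-1}=(I-v_iH(q_i))e_i$. These vectors are deterministic, and $\|e_{i-1}\|^2\le\|e_i\|^2-v_ie_i^TH(q_i)e_i$. Telescoping and (3.6) give
$$\|e_i\|\le1,\qquad\sum_{i<k}v_i\|e_i\|_A^2\le3.\tag{3.12}$$
Furthermore $\langle e,W_k\rangle=\sum_{i<k}\langle e_i,\eta_i\rangle$, and
$$\langle e,\xi_k-W_k\rangle=-\sum_{i<k}v_i\langle e_i,R_i+b_i\rangle\qquad(k\le\nu).\tag{3.13}$$

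*The noise.* Let $e$ belong to a fixed orthonormal eigenbasis of $A$. By (3.11), (3.12) and Freedman's inequality, each of the bounds
$$|\langle S_k,e\rangle|\le\rho\sqrt{1+\tau_k\|e\|_A^2},\qquad|\langle W_k,e\rangle|\le\frac{\rho}{32\sqrt n}\tag{3.14}$$
fails with probability at most $2\exp(-\rho^2/(C\kappa))\le2\exp(-\Lambda^2/C)$.

Partition $[0,2T]$ into at most $CT\Lambda^2$ intervals of length at most $\rho/(40M)$. For each interval that contains some $\tau_k$ with $k\le K$, mark the least such $k$. Outside an event of probability at most $CT\Lambda^2\exp(-\Lambda^2/C)\le T^{-4}$, the bounds (3.14) hold for all marked indices and all basis vectors. We work outside this event.

Within one interval, $S_k$ and $\xi_k$ change by at most $\rho/20$. Expanding in the eigenbasis, we get
$$|\langle S_k,e\rangle|\le C\rho\big(\|e\|+\sqrt{\tau_k}\,\|e\|_A\big)\qquad(k\le K,\ e\in\mathbb R^n).\tag{3.15}$$

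*The running average.* We claim that
$$\|\bar x(\tau)-q_i\|_A\le\frac{C\rho}{\sqrt{1+\tau_i}}\qquad(i<\nu,\ \tau_i<\tau\le\tau_{i+1}).\tag{3.16}$$
For $\tau_i<1$ this follows from $\|\bar x(\tau)-q_i\|\le3\rho$. Let $\tau_i\ge1$ and $d=\bar x_i-q_i$, so that $\|d\|\le3\rho$. By (2.2),
$$\tau_ip(\bar x_i)=-x_i+S_i-\sum_{k<i}v_kb_k.$$
Taylor's formula and (3.6) give
$$\tfrac14\|d\|_A^2\le\Phi(q_i)-\Phi(\bar x_i)+\langle p(\bar x_i),d\rangle+\tfrac12T^{-2}\|d\|^2.$$
Multiply by $\tau_i$, and use (3.10) with $w=\bar x_i$ together with (3.15). This yields
$$\tau_i\|d\|_A^2\le C\rho^2+C\rho\sqrt{\tau_i}\,\|d\|_A,$$
so $\tau_i\|d\|_A^2\le C\rho^2$. As $\|\bar x(\tau)-\bar x_i\|\le2\rho v_i/\tau_i$, the claim follows.

*The remainder.* By (3.9), $R_i$ is the average over $\bar x=\bar x(\tau)$ of
$$\big[p(\bar x)+H(\bar x)(q_i-\bar x)-p(q_i)\big]+\big[H(\bar x)-H(q_i)\big]\xi_i.$$
Paired with $e$, each of these two terms is an integral of $D^3\Phi[e,\bar x-q_i,e'']$ along the segment from $q_i$ to $\bar x$, with $\|e''\|\le3\rho$. By (3.7) and (3.16),
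$$|\langle R_i,e\rangle|\le C\Lambda\rho^2(1+\tau_i)^{-1/2}\|e\|_A.$$
Since $\sum_{i<K}v_i/(1+\tau_i)\le C\Lambda$, relations (3.12), (3.13) and the Cauchy–Schwarz inequality give
$$\|\xi_k-W_k\|\le C\Lambda^{3/2}\rho^2+2M/T\le\rho/32\qquad(k\le\nu).$$
Thus $\|\xi_k\|\le\rho/16$ at every marked $k\le\nu$. Taking the mark of the interval that contains $\tau_\nu$, we obtain $\|\xi_\nu\|\le\rho/16+\rho/20<\rho/8$. ■

### 3.3 The convergence theorems

We return to the original units. For Algorithm 1, put $F(x,\delta)=\mathbb Ef(x+\delta\mu)$ with $\mu$ standard Gaussian. This function is jointly convex, and $F(x,\delta)\ge f(x)$ by Jensen's inequality. Hence it is nondecreasing in $\delta$.

For the $i$-th cycle, let $y_i$ be its starting point, $\sigma_i$ its starting value of $t_k$, $h_i=\sigma_{i+1}-\sigma_i$ its duration, and $\delta^{(i)}=1/\sigma_i$ its radius. The next lemma shows that cycles are long on average.

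**Lemma 3.6.** *Under (A1), (A2) and (3.1), the number $N_j$ of cycles of level $j$ satisfies $\mathbb EN_j=O(4^j/j^3)$.*

*Proof.* Fix a large $j$, put $\Delta=2^{-j}$, and number the cycles of level $j$ by $1,\dots,N_j$. Their radii lie in $(\Delta/2,\Delta]$. Let $\hat q_i$ be the endpoint of the gradient descent path attached to cycle $i$, and put $L_i=F(\hat q_i,\delta^{(i)})\ge0$. By (3.10) and monotonicity in $\delta$,
$$L_i-L_{i-1}\le\frac{\|y_i-\hat q_{i-1}\|^2-\|\hat q_i-\hat q_{i-1}\|^2}{2h_i}.\tag{3.17}$$

Call cycle $i$ *long* if $h_i\ge T\delta^{(i)}$, and *bad* if $\|y_{i+1}-\hat q_i\|>\rho\delta^{(i)}/8$. The number $N'$ of long cycles is at most $1+2\cdot4^j/T$. The level of a cycle is known at its start, so Lemma 3.5 shows that the number $N''$ of bad cycles satisfies $\mathbb EN''\le T^{-4}\mathbb EN_j$.

Put $\gamma=\rho^2\Delta/(32T)$. Suppose that neither cycle $i-1$ nor cycle $i$ is bad. Then $\|y_i-\hat q_{i-1}\|\le\rho\delta^{(i)}/4$.

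- If cycle $i$ is long, (3.17) gives $L_i-L_{i-1}\le\gamma$.
- Otherwise $\|y_{i+1}-y_i\|>\rho\delta^{(i)}$. Hence $\|\hat q_i-\hat q_{i-1}\|\ge\rho\delta^{(i)}/2$, and (3.17) gives $L_i-L_{i-1}\le-\gamma$.

For the at most $2N''$ remaining indices, $L_i-L_{i-1}\le M\|\hat q_i-\hat q_{i-1}\|\le6M^2T\Delta$. Summing over $i$, with $L_1=0$ if $N_j=0$, gives
$$N_j\le1+2N'+L_1/\gamma+CT^2\rho^{-2}N''.\tag{3.18}$$

It remains to bound $L_1$. For $z\in X_*$ we have $\langle\nabla f(x_{ki}),x_{ki}-z\rangle\ge0$. Therefore
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2+2Mv_k\delta_k(\|\mu_{k1}\|+\|\mu_{k2}\|)+M^2v_k^2.$$
Since $v_k$ and $\delta_k$ are bounded, $\mathbb E\max_{t_k<2^{j+1}}\|x_k-z\|^2=O(2^j)$. As $L_1\le F(y_1,\delta^{(1)})\le M(\|y_1-z\|+\sqrt n)$, we get $\mathbb EL_1=O(2^{j/2})$, and so $\mathbb EL_1/\gamma=o(4^j/T)$.

Take expectations in (3.18). The variable $N_j$ is bounded and $CT^{-2}\rho^{-2}\to0$, so the last term can be absorbed on the left. ■

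**Theorem 3.1.** *Let $X=\mathbb R^n$, let (A1) and (A2) hold, and let $\{x_k\}$ be generated by Algorithm 1 with the stepsize rule (3.1). Then, with probability 1, $x_k$ converges to a point of $X_*$ and $f(x_k)\to f_*$. In particular, this holds whenever $\sum v_k=\infty$ and $v_k=O(k^{-1/2}(\log\log k)^{-3})$.*

*Proof.* Consider a cycle of level $j\ge j_0$ in the units of Section 3.2. Put
$$\pi=\frac1{\tau_m}\sum_{k<m}v_k\hat\psi_k,\qquad\zeta=\sum_{k<m}v_k\big(\mathbb E[g_k\mid\mathcal F_k]-g_k\big).$$
Then $\pi$ is a probability density, and $\tau_m\int\nabla f\,\pi=x_0-x_m+\zeta$. By (2.2) and (3.8), $\int\|y\|\,|\pi-\varphi_{\bar x_m}|\le T^{-2}$.

For any $w$, the function $\chi(y)=f(y+w-\bar x_m)-f(y)$ is $2M$-Lipschitz and dominates $\langle\nabla f(y),w-\bar x_m\rangle$. Hence
$$\Big\langle\int\nabla f\,\pi,\ w-\bar x_m\Big\rangle\le\int\chi\pi\le\Phi(w)-\Phi(\bar x_m)+2MT^{-2}.$$
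Multiply by $2\tau_m$ and use
$$2\langle x_0-x_m,\bar x_m-w\rangle\le\|x_0-w\|^2-\|x_m-w\|^2+\|x_m-\bar x_m\|^2.$$
In view of (3.5), this gives
$$\|x_m-w\|^2+2\tau_m\big(\Phi(\bar x_m)-\Phi(w)\big)\le\|x_0-w\|^2+2\langle\zeta,x_0-w\rangle+2\rho\|\zeta\|+9\rho^2+8M/T.$$
The last three terms add up to at most $1+\|\zeta\|$. Since $m$ is a bounded stopping time, $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2\le2M^2T$.

Return to the original units and start from the first cycle of level at least $j_0$. Let $\mathcal G_i$ be the history at the start of cycle $i$. Let $\hat y_i$ be the average point of that cycle and $\zeta_i$ its noise sum. We have proved (3.3) with $c=1$ and
$$\varepsilon_i=(\delta^{(i)})^2+\delta^{(i)}\|\zeta_i\|.$$
Also $\|\hat y_i-y_{i+1}\|^2\le\varepsilon_i$ and $h_i\le\sigma_i$. For a cycle of level $j$ we have $\mathbb E[\varepsilon_i\mid\mathcal G_i]\le C4^{-j}j^{3/2}$. Lemma 3.6 now gives
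$$\sum_i\mathbb E\varepsilon_i\le C\sum_j4^{-j}j^{3/2}\,\mathbb EN_j<\infty.$$

By Lemma 3.1, $y_i$ converges to a point of $X_*$ with probability 1. The iterates of cycle $i$ lie within $\delta^{(i)}\to0$ of $y_i$, so $x_k$ has the same limit. Continuity gives $f(x_k)\to f_*$.

Finally, if $v_k=O(k^{-1/2}(\log\log k)^{-3})$, then $t_k=O(k^{1/2}(\log\log k)^{-3})$. Thus $t_k\le k$ eventually, and the supremum in (3.1) is finite. ■

**Remark 3.1.** For a general domain, (A2) implies that $f|_X$ has a convex $M$-Lipschitz extension $\tilde f$ to $\mathbb R^n$, for instance $\inf_y\{f(y)+M\|\cdot-y\|\}$. The function $\tilde f+2Md_X$ is at least $f\circ P_X+Md_X$, so its solution set is $X_*$. If gradients of such an extension are available, Algorithm 1 can be run on this function. Theorem 3.1 then shows that the feasible points $P_X(x_k)$ converge to a solution of (P).

The second theorem needs gradients only inside $X$. Its one-step estimate is the usual one for smooth stochastic optimization (see Lan [13]).

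**Theorem 3.2.** *Let (A1) and (A2) hold, and let $\{x_k\}$ be generated by Algorithm 2 with the stepsize rule (3.2). Then, with probability 1, $x_k$ converges to a point of $X_*$ and $f(x_k)\to f_*$. For nonsummable stepsizes, (3.2) holds in each of the following cases:*

(i) *$\sum v_k^2<\infty$, with any $s_k\ge1$ and any $c>0$;*

(ii) *$v_k\le v/\sqrt{k+1}$, with $s_k\ge\log^2(k+2)$ and $c>4nMv^2$.*

*Proof.* Let $\tilde f$ be as in Remark 3.1, and put $f_\delta(x)=\mathbb E\tilde f(x+\delta\mu)$ with $\mu$ uniform in $B(0,1)$. By the divergence theorem, $\nabla f_\delta(x)=(n/\delta)\mathbb E[\tilde f(x+\delta u)u]$ with $u$ uniform on the unit sphere. So $\nabla f_\delta$ is $(nM/\delta)$-Lipschitz.

Set $F(x,\delta)=f_\delta(x)$ if $0\le\delta\le r$ and $x\in X^\delta$, and $F=\infty$ otherwise. The domain of $F$ is the convex hull of $X\times\{0\}$ and $(x^\circ,r)$. Thus $F$ is convex, $F(x,\delta)\ge F(x,0)=f(x)$, and $F(x^\circ,2c/t_0)<\infty$.

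Put $p_k=\nabla f_{\delta_k}(x_k)$, $\zeta_k=v_k(p_k-g_k)$ and $d=x_{k+1}-x_k$. Then $\mathbb E[\zeta_k\mid\mathcal F_k]=0$ and $\mathbb E\|\zeta_k\|^2\le M^2v_k^2/s_k$. Since $x_k\in X^{\delta_k}$, we also have $\|d\|\le Mv_k$.

For $w\in X^{\delta_k}$, the projection inequality and convexity give
$$2v_k\langle g_k,x_{k+1}-w\rangle\le\|x_k-w\|^2-\|x_{k+1}-w\|^2-\|d\|^2,$$
$$f_{\delta_k}(x_{k+1})-f_{\delta_k}(w)\le\langle p_k,x_{k+1}-w\rangle+R,$$
where $R=f_{\delta_k}(x_{k+1})-f_{\delta_k}(x_k)-\langle p_k,d\rangle$. If $k\notin J$, smoothness gives $2v_kR\le\|d\|^2/2$. If $k\in J$, Lipschitz continuity gives $2v_kR\le4M^2v_k^2$. Since $2\langle\zeta_k,d\rangle\le2\|\zeta_k\|^2+\|d\|^2/2$, inequality (3.3) holds with
$$y_k=x_k,\qquad\hat y_k=x_{k+1},\qquad\sigma_k=t_k,\qquad\varepsilon_k=2\|\zeta_k\|^2+4M^2v_k^21_{\{k\in J\}}.$$
For $w\notin X^{\delta_k}$ it holds trivially. By (3.2), $\sum\mathbb E\varepsilon_k<\infty$. Lemma 3.1 and the continuity of $f$ on $X$ give the conclusion.

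Case (i) is immediate. In case (ii), $\sum v_k^2/s_k<\infty$, and $J$ is finite because $\limsup v_kt_k\le2v^2$. ■

## 4 Sharpness of the stepsize rules

We now consider any iteration $x_{k+1}=x_k-v_kg_k$ on $\mathbb R^2$ with $g_k$ given by (2.1). The directions may be uniform in the unit disk or standard Gaussian. The radius $\delta_k>0$ may depend on $\mathcal F_k$, and the weights may also depend on the current samples. On the whole space, this class contains the method of [10] and both of our algorithms.

**Theorem 4.1.** *Let $\{v_k\}$ be positive and nonincreasing, with $\limsup\sqrt k\,v_k=\infty$. There is a convex function $f:\mathbb R^2\to\mathbb R$ satisfying (A1) and (A2) such that, from every starting point, $\|x_k\|\to\infty$ with probability 1 in each of the following cases:*

(i) *$s_k\le s$ for some constant $s$, with arbitrary radii and weights;*

(ii) *the weights are equal and $\delta_k\ge\alpha v_k$ for some constant $\alpha\in(0,1]$, with arbitrary sample sizes.*

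*Proof.* Choose $k_j$ with $k_jv_{k_j}^2\ge8^j$, put $r_j=2^{-j}v_{k_j}$, and define
$$f(a,b)=|b|+\sum_{j\ge1}2^{-j}\max\{|b|-r_ja,\,0\}.$$
This function is convex and $M$-Lipschitz with $M=2+v_0$, and $X_*=\mathbb R_+\times\{0\}$. Outside countably many lines,
$$-\partial_af=\sum_{j\ge1}2^{-j}r_j1_{\{|b|>r_ja\}},\qquad\operatorname{sign}(b)\,\partial_bf\ge1.$$
Write $x_k=(a_k,b_k)$. With probability 1, $a_k$ is nondecreasing.

Fix $K\ge\max\{a_0,0\}$, put $K'=K+Mv_0$, and take $\alpha=1$ in case (i). The sequence
$$d_k=v_k\sum_{j\ge1}2^{-j}r_j1_{\{\alpha v_k/2>r_jK'\}}$$
is nonincreasing. For all large $j$, we have $\sum_{k\le k_j}d_k\ge4^{-j}k_jv_{k_j}^2\ge2^j$. Hence $\sum_{k\text{ even}}d_{k+1}=\infty$.

Call a direction $\mu_{ki}=(\mu',\mu'')$ *favorable* if $\mu'\le0$ and $\mu''\operatorname{sign}(b_k)\ge1/2$, where $\operatorname{sign}(0)=1$. Given $\mathcal F_k$, this has a fixed probability $\pi_0>0$. The corresponding sample has first coordinate at most $a_k$. Its second coordinate has the sign of $b_k$ and modulus at least $|b_k|+\delta_k/2$. Thus a favorable sample satisfies
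$$-v_k\partial_af(x_{ki})\ge d_k\qquad\text{if }a_k\le K'\text{ and }|b_k|+\delta_k/2\ge\alpha v_k/2.\tag{4.1}$$

Suppose that $a_k\le K$. In case (ii), (4.1) gives $\mathbb E[a_{k+1}-a_k\mid\mathcal F_k]\ge\pi_0d_k$.

In case (i), all directions of iterations $k$ and $k+1$ are favorable with conditional probability at least $\pi_0^{2s}$. On this event $|b_{k+1}-b_k|\ge v_k$, whatever the weights are. So $|b_k|\ge v_k/2$ or $|b_{k+1}|\ge v_{k+1}/2$. Since $a_{k+1}\le K'$, (4.1) gives $a_{k+2}-a_k\ge d_{k+1}$.

In both cases there is a constant $\pi_1>0$ such that $\mathbb E[a_{k+2}-a_k\mid\mathcal F_k]\ge\pi_1d_{k+1}$ on $\{a_k\le K\}$. Monotonicity of $a_k$ yields
$$\pi_1\sum_{k\text{ even}}d_{k+1}\mathbb P(a_k\le K)\le\mathbb E\sum_{k\text{ even}}1_{\{a_k\le K\}}(a_{k+2}-a_k)\le K+2Mv_0-a_0.$$
Therefore $\mathbb P(\sup_ka_k\le K)=0$. As $K$ can be arbitrarily large, $a_k\to\infty$ with probability 1. ■

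**Remark 4.1.** Consider nonincreasing, nonsummable stepsizes. For equal weights and radii at least proportional to $v_k$, Theorems 3.2 and 4.1 show that sampling parameters guaranteeing convergence exist exactly when $v_k=O(k^{-1/2})$. For a bounded sample size on the whole space, the sufficient condition of Theorem 3.1 and the necessary condition of Theorem 4.1 differ by the factor $(\log\log k)^3$. We do not know whether that factor can be removed.

## References

[1] Ya. I. Alber, A. N. Iusem, and M. V. Solodov (1998). On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. *Math. Program.*, 81:23–35.

[2] M. Amini and F. Yousefian (2019). An iterative regularized mirror descent method for ill-posed nondifferentiable stochastic optimization. arXiv:1901.09506.

[3] F. Bach and E. Moulines (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *Adv. Neural Inf. Process. Syst.*, 26.

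[4] G. Beretta, T. Cesari, R. Colomboni, and A. Paudice (2026). A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980.

[5] S. Boucheron, G. Lugosi, and P. Massart (2013). *Concentration Inequalities.* Oxford University Press, Oxford.

[6] J. V. Burke, A. S. Lewis, and M. L. Overton (2005). A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. *SIAM J. Optim.*, 15(3):751–779.

[7] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright (2012). Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 22(2):674–701.

[8] A. D. Flaxman, A. T. Kalai, and H. B. McMahan (2005). Online convex optimization in the bandit setting: gradient descent without a gradient. *Proc. 16th ACM-SIAM Symp. Discrete Algorithms*, 385–394.

[9] D. A. Freedman (1975). On tail probabilities for martingales. *Ann. Probab.*, 3(1):100–118.

[10] Y. Hu, C.-K. Sim, and X. Yang (2015). A subgradient method based on gradient sampling for solving convex optimization problems. *Numer. Funct. Anal. Optim.*, 36(12):1559–1584.

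[11] A. Jalilzadeh, U. V. Shanbhag, J. H. Blanchet, and P. W. Glynn (2018). Smoothed variable sample-size accelerated proximal methods for nonsmooth stochastic convex programs. arXiv:1803.00718.

[12] K. C. Kiwiel (2004). Convergence of approximate and incremental subgradient methods for convex optimization. *SIAM J. Optim.*, 14(3):807–840.

[13] G. Lan (2012). An optimal method for stochastic composite optimization. *Math. Program.*, 133:365–397.

[14] Z. Opial (1967). Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.*, 73:591–597.

[15] H. Robbins and D. Siegmund (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257. Academic Press, New York.

[16] R. T. Rockafellar (1970). *Convex Analysis.* Princeton University Press, Princeton.

[17] N. Z. Shor (1985). *Minimization Methods for Non-differentiable Functions.* Springer, Berlin.

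[18] M. V. Solodov and B. F. Svaiter (1999). A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 7:323–345.

[19] P. Wang and W. Ren (2016). Distributed subgradient-based multi-agent optimization with more general step sizes. arXiv:1602.00048.

[20] F. Yousefian, A. Nedić, and U. V. Shanbhag (2012). On stochastic gradient and subgradient methods with adaptive steplength sequences. *Automatica*, 48(1):56–67.

[21] M. Zamani and F. Glineur (2023). Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.
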